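# The Curse of Depth for Neural Networks of Bounded Path Norm: Dimension-Free Approximation Has Polynomial Cost Exactly up to Logarithmic Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** A ReLU network with one hidden layer and path norm at most one can be approximated to accuracy $\varepsilon$ with $O(\varepsilon^{-2})$ neurons, whatever its width, input dimension, and input distribution. For $L$ hidden layers, the direct approximation theorem of E and Wojtowytsch uses $(L/\varepsilon)^{O(L)}$ neurons, although the sample complexity of the class grows at most linearly in $L$. This paper determines how much of this curse of depth is real. For all $L$ and all small $\varepsilon$, the optimal dimension-free network size is
$$\Big(2+\frac{\min\{L,\varepsilon^{-1}\}}{\ln\varepsilon^{-1}}\Big)^{\Theta(\ln\varepsilon^{-1})}.$$
It is polynomial in $\varepsilon^{-1}$ if and only if $L=O(\ln\varepsilon^{-1})$, and it equals $\exp(\Theta(\ln^2\varepsilon^{-1}))$ when the depth is unrestricted. The upper bound counts all nonzero parameters. The lower bound is unconditional and applies already to the width of the first layer, for approximating networks with any depth, activation function, and weights. As a consequence, interpolating $m$ data points with small path norm can require $m^{\Omega(\ln m)}$ neurons.

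## 1. Introduction

We begin with the approximation problem and what is known about it. We then describe the two halves of the proof and state the main results.

### 1.1. Problem statement

Let $\sigma(t):=\max\{t,0\}$, applied componentwise to vectors. A ReLU network with $L$ hidden layers computes
$$f=\mathcal A_{L+1}\circ\sigma\circ\mathcal A_L\circ\dots\circ\sigma\circ\mathcal A_1\colon[-1,1]^d\to\mathbb R$$
with affine maps $\mathcal A_l$. Its *path norm* is the sum, over all paths from an input or a bias to the output, of the product of the absolute values of the parameters on the path. For $L\in\mathbb N\cup\{\infty\}$ let $\mathcal B_{d,L}$ be the set of functions computed by finite networks with at most $L$ hidden layers and path norm at most one. The widths are unrestricted.

We ask how far such networks can be compressed, and we measure this in two ways.

- $\operatorname{Size}(\varepsilon,L)$ is the least $N\in\mathbb N$ such that for every $d\in\mathbb N$, every $f\in\mathcal B_{d,L}$, and every Borel probability measure $\mu$ on $[-1,1]^d$ there is a ReLU network $\phi$ with at most $N$ nonzero parameters and $\|f-\phi\|_{L^2(\mu)}\le\varepsilon$.
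- $\operatorname{Width}(\varepsilon,L)$ is defined in the same way, with $\phi$ ranging over all functions $x\mapsto g(Ax)$, where $A\in\mathbb R^{N\times d}$ and $g\colon\mathbb R^N\to\mathbb R$ is Borel measurable.

The second family contains every feedforward network with $N$ neurons in its first layer. It also contains every network with $N$ nonzero parameters, so that
$$\operatorname{Width}(\varepsilon,L)\le\operatorname{Size}(\varepsilon,L).$$
The problem is to decide whether these quantities are polynomial in $L$ and $\varepsilon^{-1}$ and, if they are not, to find their order of growth.

### 1.2. Path norms and Monte Carlo approximation

For $L=1$, Maurey's sampling argument shows that $O(\varepsilon^{-2})$ neurons suffice [1]. E and Wojtowytsch [9] developed the corresponding function spaces for deep networks. Their direct approximation theorem samples $m$ predecessors for every retained neuron and achieves the error $O(L/\sqrt m)$ with about $m^L$ neurons. The resulting rate is free of the dimension but deteriorates quickly with the depth; see also [8].

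Barron and Klusowski [2, 3] sample entire paths instead. Their estimates are polynomial in $L$. However, they contain a further factor that measures how the paths spread over the neurons, and this factor can grow with the width.

The statistical theory shows no comparable deterioration. The path norm controls generalization independently of the width [19], and the Rademacher complexity of $\mathcal B_{d,L}$ on $m$ points is $O(\sqrt{(L+\ln d)/m})$ [11]. Extensions to other architectures and activations can be found in [12, 18]. One might therefore expect that networks of size polynomial in $L$, $\ln d$, and $\varepsilon^{-1}$ suffice. To our knowledge, this has been neither proved nor refuted. We show that it is false.

### 1.3. Deep networks as stopping games

After rescaling, the absolute values of the weights entering each neuron sum to at most one (Lemma 3.1). They define a random walk from the output to the inputs. The network is then the value of a stopping game in the sense of Dynkin [7]. The product of the signs seen so far determines which player may stop with payoff zero, and a walk that reaches an input pays its signed value.

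This relates our problem to the simulation of nested expectations. For a fixed number of nestings, multilevel methods nearly attain the Monte Carlo rate [22]. For a fixed horizon, optimal stopping values admit networks of polynomial size [13]. For one player and a long horizon $L$, Chen and Goldberg [5] use $\exp(O(\varepsilon^{-2}))L^{O(1/\varepsilon)}$ samples.

A network faces a restriction that a simulation algorithm does not. Its first layer is chosen before the input is known, so it cannot use the input to decide where to sample. Our lower bound exploits this restriction.

### 1.4. Contribution

For the lower bound we use a tree-shaped network whose layers are switched on and off by additional inputs. A layer that is switched off copies a bit. A layer that is switched on reconstructs a bit from random shares and loses a factor of four in amplitude. About $\ln\varepsilon^{-1}$ layers can thus be switched on. A set of leaves carries information about the output only if it branches at all of these layers, and a set of $n$ leaves does so for at most $n$ switch patterns. A moment-matching argument extends this from sets of leaves to arbitrary linear measurements.

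For the upper bound we approximate all neuron values at once. We show that the error can be halved by solving a number of *linear* problems that does not depend on the depth. Each linear problem is an expectation over one path of the random walk and can be emulated by a random network. A separate argument reduces any depth to $O(\varepsilon^{-3})$.

The two bounds agree up to the constant in the exponent.

**Theorem 1.1 (the curse of depth).** *There exist $c,C,\varepsilon_0\in(0,\infty)$ such that for every $L\in\mathbb N\cup\{\infty\}$ and $\varepsilon\in(0,\varepsilon_0)$, with*
$$\beta:=2+\frac{\min\{L,\varepsilon^{-1}\}}{\ln\varepsilon^{-1}},$$
*it holds that*
$$\beta^{\,c\ln\varepsilon^{-1}}\le\operatorname{Width}(\varepsilon,L)\le\operatorname{Size}(\varepsilon,L)\le\beta^{\,C\ln\varepsilon^{-1}}.$$
*In particular, as $\varepsilon\to0$,*

(i) *for $L=L(\varepsilon)$, either quantity is polynomially bounded in $\varepsilon^{-1}$ if and only if $L=O(\ln\varepsilon^{-1})$, and*

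(ii) *for $L=\infty$, both quantities are $\exp(\Theta(\ln^2\varepsilon^{-1}))$.*

The hard functions in (ii) have $L+\ln d=O(\varepsilon^{-1/2})$. They can thus be learned from polynomially many samples, although no network of polynomial width approximates them. This has the following consequence for finite data sets.

**Corollary 1.2 (small path norm forces superpolynomial width).** *There exists $c>0$ such that for every sufficiently large $m$ there are $d\in\mathbb N$ and $m$ labeled points in $[-1,1]^d$ with the following properties:*

(i) *some network with path norm at most $1$ and at most $m^{1/20}+1$ hidden layers interpolates the data;*

(ii) *every interpolating ReLU network with path norm at most $m^{1/20}$ and at most $m^{1/10}$ hidden layers has at least $m^{c\ln m}$ neurons in its first hidden layer.*

Both results are proved in Section 4.

### 1.5. Extensions

Theorem 1.1 also holds for the uniform closure of $\mathcal B_{d,L}$, which contains the infinite-width limits. Clipping the approximant to $[-1,1]$ shows that $L^2(\mu)$ can be replaced by $L^p(\mu)$ for any fixed $p\in[1,\infty)$, with constants depending on $p$. The lower bound holds a fortiori for uniform approximation.

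The lower bound uses a large input dimension and a specially constructed measure. It does not exclude bounds that are polynomial in both $d$ and $\varepsilon^{-1}$, or better bounds for particular measures. The approximants in the upper bound are not subnetworks of the original network, and their path norm may be large. We have not optimized the constants, and our value of $C$ is very large.

### 1.6. Outline

Section 2 contains the lower bounds and Section 3 the upper bounds. Section 4 combines them, and Appendix A supplies the longer proofs. Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line.

## 2. Lower bounds

We first study how much a fixed set of leaves reveals about the root of a tree. We then pass to linear measurements and build the network.

### 2.1. Trees with hidden branching levels

**Setting 2.1 (shared bits).** Let $D\in\mathbb N$. Consider the complete $4$-ary tree whose leaves have height $0$ and whose root $o$ has height $D$. The children of a vertex $v$ are $v1,\dots,v4$. Given $T\subseteq\{1,\dots,D\}$ and a root bit $B_o\in\{0,1\}$, assign bits to all vertices from the top down. For a vertex $v$ of height $t\ge1$,

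(i) if $t\notin T$, all four children receive $B_v$;

(ii) if $t\in T$, draw a new fair bit $S$, let $S':=S$ if $B_v=1$ and $S':=1-S$ otherwise, and give the children the bits $(S,S',1-S,1-S')$.

In case (ii), the bit of any single child is uniform and independent of $B_v$. Secret sharing on trees appears in [17], and the level sets of binary subtrees are counted by a related induction in [20]. Here we need a bound over all choices of $T$.

**Lemma 2.2 (few informative patterns).** *Assume Setting 2.1 and let $Q$ be a set of leaves. There are at most $|Q|$ sets $T$ for which the law of $(B_i)_{i\in Q}$ depends on the value of $B_o$.*

*Proof.* For a vertex $v$ of height $t$, let $Q_v$ be the set of elements of $Q$ in the subtree rooted at $v$. Let $\mathcal T_v$ be the family of sets $T\subseteq\{1,\dots,t\}$ for which the law of $(B_i)_{i\in Q_v}$ depends on the value assigned to $v$. We show that $|\mathcal T_v|\le|Q_v|$. This is clear for leaves.

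Let $t\ge1$. For $T'\subseteq\{1,\dots,t-1\}$ let $k(T')$ be the number of children $u$ with $T'\in\mathcal T_u$. Given the bits of the children, the four subtrees are independent. If $k(T')=0$, then neither $T'$ nor $T'\cup\{t\}$ belongs to $\mathcal T_v$. If $k(T')=1$, the observed law depends on the bit of only one child, and hence $T'\cup\{t\}\notin\mathcal T_v$. Therefore
$$|\mathcal T_v|\le\sum_{T'}\min\{k(T'),2\}\le\sum_{j=1}^4|\mathcal T_{vj}|\le|Q_v|.\qquad\square$$

### 2.2. From coordinates to linear measurements

A single real number can encode arbitrarily many bits. To prevent this we store each bit as a parity and add noise.

**Setting 2.3 (noisy encoding).** Let $n\in\mathbb N$ and $s>0$. For $b\in\{0,1\}^n$ define the random vector $X(b)\in\mathbb R^n$ by
$$X_i(b):=\tfrac14(Y_i+s\Gamma_i).$$
Here $Y_i$ has the binomial distribution with parameters $3$ and $\frac12$, conditioned on having parity $b_i$. The $\Gamma_i$ are standard normal, and all these variables are independent.

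**Lemma 2.4 (linear measurements see few bits).** *Assume Setting 2.3 and let $A\in\mathbb R^{N\times n}$. There exists $Q\subseteq\{1,\dots,n\}$ with $|Q|\le256N^3s^{-6}$ such that for every $b\in\{0,1\}^n$ the laws of $AX(b)$ and $AX(b^Q)$ have total variation distance at most $\frac18$. Here $b^Q$ agrees with $b$ on $Q$ and is zero elsewhere.*

The two possible laws of $Y_i$ have the same mean and variance. The proof in Appendix A.1 applies Lindeberg's replacement method to the coordinates that have little weight in the row space of $A$.

### 2.3. Networks without narrow approximations

**Theorem 2.5 (width lower bound).** *Let $R,D\in\mathbb N$ with $R\le D$, let $d:=4^D+D$, and let $\lambda:=4^{-R}/(66+D)$. There exist $f\in\mathcal B_{d,D+1}$ and a probability measure $\mu$ on $[-1,1]^d$ such that for every $N\in\mathbb N$, $A\in\mathbb R^{N\times d}$, and Borel function $g$ with $\|f-g(A\,\cdot)\|_{L^2(\mu)}\le\lambda/8$ it holds that*
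$$N\ge\frac1{1280D}\binom DR^{1/3}.$$

*Proof.* **The network.** There is one input $x_i$ for each leaf of the tree in Setting 2.1, and there are switch inputs $z_1,\dots,z_D$. Define
$$\psi(t):=2\sum_{j=0}^2(-1)^j\Big[\sigma\big(4t-j-\tfrac14\big)-\sigma\big(4t-j-\tfrac34\big)\Big].$$
This network has path norm $2\sum_{j=0}^2(9+2j)=66$. If $|4t-k|\le\frac14$ for some $k\in\{0,1,2,3\}$, then $\psi(t)$ is the parity of $k$.

Let $\alpha:=1/(66+D)$. For a leaf $i$ put $y_i:=\alpha\psi(x_i)$. For a vertex $v$ of height $t\ge1$ put
$$y_v:=\tfrac12\sigma\Big(\frac{y_{v1}+y_{v2}}2-\alpha\sigma(z_t)\Big)+\tfrac12\sigma\Big(\frac{y_{v3}+y_{v4}}2-\alpha\sigma(z_t)\Big).$$
The values $\sigma(z_t)$ can be carried through the layers with weight one. By induction, $y_v$ has $t+1$ hidden layers and path norm at most $\alpha(66+t)$. Hence $f:=y_o\in\mathcal B_{d,D+1}$.

**The measure.** Choose $T$ uniformly among the subsets of $\{1,\dots,D\}$ of size $R$. Choose an independent fair bit $B_o$ and generate the vector $B$ of leaf bits. Let $r(t):=|T\cap\{1,\dots,t\}|$ and $s:=(160D)^{-1/2}$, and set
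$$x:=X(B),\qquad z_t:=\begin{cases}\frac12\,4^{-r(t-1)},&t\in T,\\0,&t\notin T.\end{cases}$$
The event $\mathcal E:=\{\max_i|s\Gamma_i|\le\frac14\}$ satisfies $\mathbb P[\mathcal E^c]\le2\cdot4^De^{-5D}\le\frac1{16}$. Let $\mu$ be the law of $(x,z)$ conditioned on $\mathcal E$. It is supported in $[-1,1]^d$.

On $\mathcal E$, every vertex $v$ of height $t$ satisfies $y_v=\alpha4^{-r(t)}B_v$. This holds at the leaves, and it is preserved at heights $t\notin T$. For $t\in T$, writing $\alpha':=\alpha4^{-r(t-1)}$, we obtain
$$y_v=\frac{\alpha'}4\big[SS'+(1-S)(1-S')\big]=\frac{\alpha'}4B_v.$$
In particular, $f=\lambda B_o$ on $\mathcal E$.

**The test.** Let $A$ and $g$ be as in the statement. Predict $B_o=1$ if and only if $g(A(x,z))\ge\lambda/2$. By Markov's inequality for the squared error, this prediction is wrong with probability at most $\frac1{16}+\mathbb P[\mathcal E^c]\le\frac18$.

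Apply Lemma 2.4 to the columns of $A$ that belong to the leaves, and let $Q$ be the resulting set. Conditioning on $T$ and on all bits shows that the same test, applied to $(X(B^Q),z)$, is wrong with probability at most $\frac14$.

For all but at most $|Q|$ values of $T$, Lemma 2.2 shows that this observation is conditionally independent of $B_o$. For these values the conditional error probability is $\frac12$. It follows that
$$\binom DR\le2|Q|\le512N^3(160D)^3=(1280ND)^3.\qquad\square$$

For small depths we also need an elementary polynomial bound, which is proved in Appendix A.2.

**Lemma 2.6 (one hidden layer).** *For all sufficiently small $\varepsilon>0$ it holds that $\operatorname{Width}(\varepsilon,1)\ge\varepsilon^{-1/3}$.*

## 3. Upper bounds

The construction consists of a depth reduction, a deterministic iteration for the neuron values, and a randomized emulation of that iteration.

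### 3.1. Normalization and depth reduction

We call a network *normalized* if it has no biases, its input layer is $(x_1,\dots,x_d,1)$, and every row of every weight matrix has $\ell^1$-norm at most one. All its neurons then take values in $[-1,1]$. The following rescaling is standard; see [19].

**Lemma 3.1 (normalization).** *For $L\in\mathbb N$, the set $\mathcal B_{d,L}$ consists of the functions computed by normalized networks with $L$ hidden layers.*

*Proof.* A normalized network has path norm at most one. Conversely, pad a given network to $L$ hidden layers, using $\sigma\circ\sigma=\sigma$, and replace the biases by a constant neuron in each layer. Let $m_v$ be the path norm of the subnetwork ending at $v$, with $m_v=1$ at the inputs. Delete the neurons with $m_v=0$, divide each remaining hidden neuron by $m_v$, and multiply its outgoing weights by $m_v$. Every hidden row now has norm one, and the norm of the output row is the path norm. $\square$

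**Lemma 3.2 (depth reduction).** *For every $f\in\mathcal B_{d,\infty}$ and $\gamma\in(0,1)$ there exists $\tilde f\in\mathcal B_{d,1+\lceil\gamma^{-3}\rceil}$ with $\|f-\tilde f\|_\infty\le3\gamma$.*

Above the first hidden layer, a ReLU acts only in response to negative weights. Once the neurons that are always small are removed, the random walk crosses few negative edges in expectation. Most ReLUs on its path can then be omitted. The details are in Appendix A.3.

### 3.2. Halving the error with boundedly many linear problems

In this subsection the input $x$ is fixed, and we consider $M$ consecutive layers.

**Setting 3.3 (block of layers).** Let $M\ge2$, let $\mathcal V=\mathcal V_0\sqcup\dots\sqcup\mathcal V_M$ be a finite set, and let $\mathcal I:=\mathcal V\setminus\mathcal V_0$. Let $W=(w_{vu})\in\mathbb R^{\mathcal V\times\mathcal V}$ have rows of $\ell^1$-norm at most one, with $w_{vu}=0$ unless $u$ lies in the layer immediately below $v$. Put $P:=(|w_{vu}|)$. Let $h\colon\mathcal V\to[-1,1]$ satisfy $h=\sigma(Wh)$ on $\mathcal I$, and define the *slack*
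$$p:=h-Wh=\sigma(-Wh)\ge0\quad\text{on }\mathcal I.$$
Products and inequalities of functions on $\mathcal V$ are understood pointwise.

Call $(y,\chi)$ a *coefficient pair* if $y,\chi\colon\mathcal V\to\mathbb R$ satisfy $\chi\ge0$ and $|y|+\chi\le1$. Let $\mathcal S(y,\chi)$ be the unique solution $H$ of the linear problem
$$H=y+\chi\,WH.$$
Induction over the layers gives $|H|\le1$.

For $\eta>0$, call $U\colon\mathcal V\to\mathbb R$ *$\eta$-admissible* if $\|U-h\|_\infty\le\eta$ and there exists $\Lambda\colon\mathcal V\to[0,\eta]$ with
$$|U-WU|\le13p+\Lambda-P\Lambda\quad\text{on }\mathcal I.\tag{3.1}$$

Condition (3.1) bounds the residual of $U$ by the true slack, up to a term that telescopes along the random walk. This prevents errors from accumulating with the depth. The function $U=0$ is $1$-admissible.

**Proposition 3.4 (refinement step).** *Assume Setting 3.3. Let $K:=128$, $J:=K(K+1)-1$, $\eta>0$, and $\delta:=\eta/K$. Let $U$ be $\eta$-admissible, and let $F\colon\mathcal V_0\to\mathbb R$ satisfy $|F-h|\le\delta$. On $\mathcal I$ define*
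$$a:=U-WU,\qquad\bar a:=\max\{-K\eta,\min\{a,K\eta\}\},\qquad\kappa:=\frac{|\bar a|}{K\eta}.$$
*Construct $U^0,\dots,U^J$ as follows.*

(i) *Let $U^0:=U+K\eta\,\mathcal S(y,\chi)$, where $(y,\chi)=\big(-\frac{\bar a}{K\eta},1-\kappa\big)$ on $\mathcal I$ and $(y,\chi)=\big(\frac{F-U}{K\eta},0\big)$ on $\mathcal V_0$.*

(ii) *For $j=0,\dots,J-1$ put $Z^j:=U^j+(J+1-j)\delta$. Choose any $s^j\colon\mathcal I\to[0,1]$ with $s^j=0$ where $Z^j\ge0$ and $s^j=1$ where $Z^j\le-\delta$. Let*
$$U^{j+1}:=U^j+\delta\,\mathcal S\big(s^j,\sigma(1-\kappa-s^j)\big),$$
*where both coefficients are zero on $\mathcal V_0$.*

*Then every $\tilde U$ with $\|\tilde U-U^J\|_\infty\le\eta/(8M)$ is $\eta/2$-admissible.*

Step (i) removes the old residual and damps the equation in proportion to it. Step (ii) restores approximate nonnegativity by raising an obstacle in small increments. These steps are in the spirit of proximal point methods [21] and of parametric methods for complementarity problems [6]. What we need is that their combination preserves (3.1), with $J$ independent of $M$ and $\eta$. The proof in Appendix A.4 uses a comparison argument and an energy estimate.

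### 3.3. Emulation by random circuits

We realize a Monte Carlo scheme as a random network and fix a good outcome at the end. This technique is used for Kolmogorov equations in [4, 14]. As in multilevel Monte Carlo [10] and its network versions [15], coarse approximations are sampled more often than fine corrections.

**Setting 3.5 (circuits and fields).** A *circuit* is a finite directed acyclic graph with inputs $x_1,\dots,x_d$ and one output. Each gate computes an affine function of its predecessors, optionally followed by $\sigma$. The *size* is the number of gates plus the number of edges. A *random circuit* takes finitely many values, and its size is the largest of their sizes.

A *field* is a function $F\colon\mathcal V\times[-1,1]^d\to\mathbb R$. For $s>0$ let $\operatorname{cost}_s(F)$ be the least $n\in\mathbb N\cup\{\infty\}$ such that for every $w\in\mathbb R^{\mathcal V}$ with $\|w\|_1\le1$ there is a random circuit $\xi$ of size at most $n$ with
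$$\mathbb E[\xi(x)]=\sum_vw_vF(v,x)\quad\text{and}\quad\operatorname{Var}[\xi(x)]\le s^2\qquad\text{for every }x.$$
The notions of Setting 3.3 are applied to fields separately for each $x$.

A circuit of size $n$ can be written as a layered ReLU network with at most $Cn^2$ nonzero parameters. To see this, use one layer per gate and carry forward the earlier values and the inputs that are used, by means of $t=\sigma(t)-\sigma(-t)$.

We will use the following rules.

- **C.1** For $t\ge1$ it holds that $\operatorname{cost}_{s/t}(F)\le Ct^2\operatorname{cost}_s(F)$, by averaging independent copies.
- **C.2** It holds that $\operatorname{cost}_s(F\pm G)\le C(\operatorname{cost}_s(F)+\operatorname{cost}_s(G))$ and, for $t>0$, that $\operatorname{cost}_{ts}(tF)\le C\operatorname{cost}_s(F)$.
- **C.3** Applying $W$, or restricting a field to a subset of $\mathcal V$, does not increase the cost. Both operations only replace $w$ by another vector of norm at most one.
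- **C.4** If every $F(v,\cdot)$ is the mean of a $[-1,1]$-valued random circuit $\xi_v$ of size at most $n$, then $\operatorname{cost}_1(F)\le Cn$. Indeed, output $\operatorname{sgn}(w_v)\xi_v$ with probability $|w_v|$, and zero with the remaining probability.

**Proposition 3.6 (cost of a refinement step).** *Assume Settings 3.3 and 3.5. Let $U$ be an $\eta$-admissible field, and let $F$ be a field on $\mathcal V_0$ with $|F-h|\le\eta/128$. There exists an $\eta/2$-admissible field $\tilde U$ with*
$$\operatorname{cost}_{\eta/2}(\tilde U)\le M^C\big(\operatorname{cost}_\eta(U)+\operatorname{cost}_\eta(F)\big).$$

The field $\tilde U$ is defined as the exact mean of the circuits we construct. It can therefore be sampled without bias in the next step, and earlier steps never have to be repeated with smaller bias. The proof is in Appendix A.5.

**Theorem 3.7 (random approximation of deep networks).** *Let $L,M,k\in\mathbb N$ with $M\ge2$, and let $f\in\mathcal B_{d,L}$. There exists a random circuit $\xi$ of size at most $M^{C(k+L/M)}$ such that for every $x\in[-1,1]^d$ it holds that*
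$$\mathbb E\big[|\xi(x)-f(x)|^2\big]\le2\cdot4^{-k}.$$

*Proof.* Let $I:=\lceil L/M\rceil$ and represent $f$ by a normalized network with $IM$ hidden layers. For $1\le i\le I$, block $i$ consists of the layers $(i-1)M,\dots,iM$, where layer $0$ is the input layer.

For every $j\ge0$ let $U_{0,j}$ be the exact field of the input layer. For $i\ge1$ let $U_{i,0}:=0$. Obtain $U_{i,j+1}$ from Proposition 3.6 with $\eta=2^{-j}$ and $U=U_{i,j}$, taking for $F$ the restriction of $U_{i-1,j+7}$ to layer $(i-1)M$. By induction on $i$ and then on $j$, the field $U_{i,j}$ is $2^{-j}$-admissible on block $i$.

Put $n_{i,j}:=\operatorname{cost}_{2^{-j}}(U_{i,j})$. By C.1, C.4, and Proposition 3.6, there is a number $G=M^C$ such that
$$n_{0,j}\le G^{j+1},\qquad n_{i,0}=1,\qquad n_{i,j+1}\le\tfrac G2(n_{i,j}+n_{i-1,j+7})\qquad(i\ge1).$$
Induction gives $n_{i,j}\le G^{j+7i+1}$. Now apply the definition of $n_{I,k}$ to the output weights of the network. The resulting estimator of $f(x)$ has bias and standard deviation at most $2^{-k}$. $\square$

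## 4. Applications to approximation and interpolation

### 4.1. The optimal network size

*Proof of Theorem 1.1.* Write $\ell:=\ln\varepsilon^{-1}$, and let $\varepsilon$ be sufficiently small.

**Upper bound.** Let $f\in\mathcal B_{d,L}$ and let $\mu$ be given. By Lemma 3.2 with $\gamma=\varepsilon/6$ we may, at the price of a uniform error $\varepsilon/2$, replace $L$ by
$$L':=\min\{L,1+\lceil216\varepsilon^{-3}\rceil\}.$$
Apply Theorem 3.7 with $M:=2+\lfloor L'/\ell\rfloor$ and $k:=\lceil\log_2(3/\varepsilon)\rceil$. Since $L'/M\le\ell$, the size is at most $M^{C\ell}$. Integrating the error estimate against $\mu$ shows that some outcome of the random circuit has $L^2(\mu)$-error at most $\varepsilon/2$. Rewriting it as a layered network only changes $C$. Finally, $M\le\beta$ if $L\le\varepsilon^{-1}$, and $M\le\beta^4$ otherwise.

**Lower bound.** If $\beta\le100$, the claim follows from Lemma 2.6. Otherwise let
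$$R:=\lfloor\ell/4\rfloor\quad\text{and}\quad D:=\min\{L-1,\lfloor\varepsilon^{-1/2}\rfloor\}.\tag{4.1}$$
If $D=L-1$, then $D/R\ge\beta$. If $D=\lfloor\varepsilon^{-1/2}\rfloor$, then $D/R\ge\varepsilon^{-1/3}\ge\beta^{1/3}$. In both cases $D/R\ge\beta^{1/3}\ge4$. Moreover,
$$\frac{4^{-R}}{8(66+D)}\ge\frac{\varepsilon^{0.35}}{8(66+\varepsilon^{-1/2})}\ge\varepsilon.$$
Theorem 2.5 and the inequality $\binom DR\ge(D/R)^R$ now give
$$\operatorname{Width}(\varepsilon,L)\ge\frac{(D/R)^{R/3-1}}{1280R}\ge(D/R)^{R/4}\ge\beta^{\ell/60}.$$

Item (i) follows because $\beta$ stays bounded exactly when $L=O(\ell)$. Item (ii) follows because $\ln\beta=\Theta(\ell)$ for $L=\infty$. $\square$

### 4.2. Interpolation with small path norm

We use the following consequence of [11, Theorem 2] and Lemma 3.1. For all $x^{(1)},\dots,x^{(m)}\in[-1,1]^d$ and independent fair signs $\tau_i$ it holds that
$$\mathbb E\Big[\sup_{g\in\mathcal B_{d,L}}\frac1m\sum_{i=1}^m\tau_ig(x^{(i)})\Big]\le C\sqrt{\frac{L+\ln(d+1)}m}.\tag{4.2}$$

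*Proof of Corollary 1.2.* Let $\varepsilon:=m^{-1/10}$, and take $f$ and $\mu$ from Theorem 2.5 with the parameters (4.1) for $L=\infty$. Then $D\le m^{1/20}$ and $\ln(d+1)\le Cm^{1/20}$. Labeling any sample by $f$ gives (i).

Let $b:=m^{1/20}$ and $\mathcal G:=b\,\mathcal B_{d,\lfloor m^{1/10}\rfloor}$. For independent samples $x^{(i)}$ from $\mu$, symmetrization, the contraction principle [16], and (4.2) yield
$$\mathbb E\Big[\sup_{g\in\mathcal G}\Big(\|g-f\|_{L^1(\mu)}-\frac1m\sum_{i=1}^m|g(x^{(i)})-f(x^{(i)})|\Big)\Big]\le Cb\,m^{-9/20}.$$
Fix a sample for which the supremum satisfies this bound. Since $|g-f|\le2b$, every interpolant $g\in\mathcal G$ satisfies
$$\|g-f\|_{L^2(\mu)}^2\le Cb^2m^{-9/20}=Cm^{-7/20}\le\varepsilon^2.$$
By the lower bound in Subsection 4.1, its first hidden layer has at least $\exp(c\ln^2m)$ neurons. $\square$

## Appendix A. Proofs

### A.1. Linear measurements see few bits

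*Proof of Lemma 2.4.* We may assume that $A\ne0$. Since $AX$ is a function of the projection of $X$ onto the row space, we may also replace $A$ by a matrix with at most $N$ orthonormal rows. Its columns $a_i$ satisfy $\sum_i\|a_i\|_2^2\le N$, and
$$4AX(b)=\sum_ia_iY_i+s\Gamma,$$
where $\Gamma$ is a standard Gaussian vector independent of the $Y_i$.

For even parity, $Y_i$ takes the values $0,2$ with probabilities $\frac14,\frac34$. For odd parity, it takes the values $1,3$ with probabilities $\frac34,\frac14$. Both laws have mean $\frac32$ and second moment $3$. Let $Y$ and $Y'$ have these two laws.

Let $\varphi$ be the standard normal density. By the Cauchy–Schwarz inequality, $\|\varphi'''\|_{L^1}\le\sqrt6$. Hence, for $t\in\mathbb R$, Taylor's formula gives
$$\Big\|\varphi(\cdot-t)-\varphi+t\varphi'-\tfrac{t^2}2\varphi''\Big\|_{L^1}\le\frac{\sqrt6}6|t|^3.$$
Apply this with $t=(Y-\frac32)\|a_i\|_2/s$, and likewise with $Y'$. After taking expectations, the terms of order at most two coincide. The directions orthogonal to $a_i$ contribute nothing, so that
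$$d_{\mathrm{TV}}(a_iY+s\Gamma,\,a_iY'+s\Gamma)\le\frac{\sqrt6}6\Big(\frac32\Big)^3\frac{\|a_i\|_2^3}{s^3}\le\frac{2\|a_i\|_2^3}{s^3}.$$
Adding the independent contributions of the other coordinates does not increase this distance.

Let $\tau:=s^3/(16N)$ and $Q:=\{i:\|a_i\|_2>\tau\}$. Then $|Q|\le N\tau^{-2}=256N^3s^{-6}$. Setting the bits outside $Q$ to zero one at a time changes the law by at most
$$2s^{-3}\sum_{i\notin Q}\|a_i\|_2^3\le2s^{-3}\tau N=\tfrac18.\qquad\square$$

### A.2. One hidden layer

*Proof of Lemma 2.6.* Suppose that $N:=\operatorname{Width}(\varepsilon,1)$ is finite. Let $d:=N+1$, and let $\mu$ be uniform on the Euclidean unit ball. For $|t|\le1$ it holds that
$$t^2=2\int_0^1\big[\sigma(t-r)+\sigma(-t-r)\big]\,dr.$$
The midpoint sums of this integral have path norm $6$. Thus $f_0(x):=\|x\|_2^2/(6d)$ is a uniform limit of elements of $\mathcal B_{d,1}$.

Every $A\in\mathbb R^{N\times d}$ has a unit vector $u$ in its kernel. Given the projection of $x$ onto $u^\perp$, the variable $u\cdot x$ is uniform on an interval $[-r,r]$, and its square has variance $4r^4/45$. Moreover, $\mathbb E[r^2]=3\,\mathbb E[(u\cdot x)^2]=3/(d+2)$. Jensen's inequality shows for every $g$ that
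$$\|f_0-g(A\,\cdot)\|_{L^2(\mu)}\ge\frac1{6d}\sqrt{\frac4{45}}\,\frac3{d+2}\ge\frac1{7(N+3)^2}.$$
Hence $\varepsilon\ge1/(7(N+3)^2)$, which implies the claim. $\square$

### A.3. Depth reduction

*Proof of Lemma 3.2.* Take a normalized network for $f$, and let $h$ be the vector of all its hidden neurons, so that $0\le h\le1$. Call the neurons of the first hidden layer *terminal* and the others *interior*. Let $W=(w_{vu})$ be the matrix of weights between hidden neurons. Its terminal rows are zero. Consider the random walk that moves from $v$ to $u$ with probability $|w_{vu}|$ and stops with the remaining probability.

**Step 1: removing small neurons.** Let $\alpha_v$ be the probability that the walk from $v$ reaches a terminal neuron along positive edges only. Since $h\ge0$, induction gives $h\le\alpha$.

Set all neurons with $\alpha_v<\gamma$ to zero and recompute the others. By induction over the layers, the resulting values $h'$ satisfy $|h'-h|\le\gamma$. From now on $W$ and the walk are restricted to the remaining neurons.

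From any remaining neuron, the probability of ever crossing a negative edge is at most $1-\gamma$. By the strong Markov property, the expected number of negative edges crossed is at most $1/\gamma$. With $q_v:=\sum_u\sigma(-w_{vu})$, this says that the expected sum of $q$ along the walk is at most $1/\gamma$.

**Step 2: weakening the activations.** Let $\pi:=\min\{1,q/\gamma\}$ on interior neurons and $\pi:=1$ on terminal neurons. Define $\tilde h:=h$ on terminal neurons and
$$\tilde h:=\pi\,\sigma(W\tilde h)+(1-\pi)W\tilde h$$
on interior neurons.

We claim that $-\gamma\le\tilde h\le1$. If this holds below $v$, then $-\gamma-q_v\le(W\tilde h)_v\le1$. For $\pi_v=1$ the claim follows at once. Otherwise
$$\tilde h_v\ge-(1-q_v/\gamma)(\gamma+q_v)\ge-\gamma.$$

On interior neurons we have $\tilde h=\max\{W\tilde h,g\}$ with $g:=\min\{\tilde h,0\}\in[-\gamma,0]$, whereas $h'=\max\{Wh',0\}$. Induction therefore gives $|\tilde h-h'|\le\gamma$. Let $n:=\sigma(W\tilde h)$ on interior neurons and $n:=h$ on terminal neurons. Then also $|n-h'|\le\gamma$.

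**Step 3: merging layers.** Let $\Pi:=\operatorname{diag}(\pi)$. The matrix $W$ is strictly triangular and $\tilde h=\Pi n+(\mathrm{Id}-\Pi)W\tilde h$. Hence $W\tilde h=W'n$, where
$$W':=\sum_{i\ge0}\big(W(\mathrm{Id}-\Pi)\big)^iW\Pi.$$
Let $P'$ be the same expression with $(|w_{vu}|)$ in place of $W$. It dominates the absolute values of the entries of $W'$. If each visited neuron $v$ is marked independently with probability $\pi_v$, then $P'$ is the transition matrix to the next marked neuron. In particular, the rows of $W'$ have $\ell^1$-norm at most one. By Step 1, the expected number of marked interior neurons is at most $\gamma^{-2}$.

On interior neurons define $n^{(0)}:=0$ and $n^{(t+1)}:=\sigma(W'n^{(t)})$. On terminal neurons keep $n^{(t)}:=h$. As $W'$ does not depend on $x$, the vector $n^{(t)}$ is hidden layer $t+1$ of a normalized network. Since $n=\sigma(W'n)$ on interior neurons, it holds that
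$$|n^{(t)}-n|\le(P')^t\mathbf 1_{\mathrm{interior}}\le\frac1{\gamma^2t}.$$
The last step is Markov's inequality for the number of marked interior neurons. Take $t=\lceil\gamma^{-3}\rceil$ and apply the original output weights to $n^{(t)}$. The total error is at most $3\gamma$. $\square$

### A.4. The refinement step

*Proof of Proposition 3.4.* All pairs in the construction are coefficient pairs, because $|F-U|\le2\eta$ on $\mathcal V_0$. Let $H^j$ be the solution used in step (ii), and put $U':=U^J$ and $Z^J:=U'+\delta$. On $\mathcal V_0$ we have $U'=F$. Unless stated otherwise, the following relations hold on $\mathcal I$.

**Step 1: the equation solved by $U'$.** Since $h\ge0$, we have $U^0\ge-(K+1)\eta=-(J+1)\delta$, and so $Z^0\ge0$. Moreover,
$$Z^{j+1}=Z^j-\delta(1-H^j).$$
Thus $Z^j$ is nonincreasing in $j$ and decreases by at most $2\delta$ per step. Where $Z^j\le-\delta$, we have $H^j=1$, and $Z^j$ no longer changes. It follows that $Z^J\ge-3\delta$. Also, $Z^J<0$ wherever some $s^j$ is positive.

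Next observe that
$$H^j-(1-\kappa)WH^j=s^j-\min\{s^j,1-\kappa\}\,WH^j.$$
This quantity is nonnegative and vanishes where $s^j=0$. Let $b\ge0$ be $\delta$ times its sum over $j$. Adding the linear equations gives $U'-U=-\bar a+(1-\kappa)W(U'-U)+b$. Using $U=WU+a$, we obtain
$$U'=q+b,\qquad\text{where}\quad q:=(a-\bar a)+\kappa WU+(1-\kappa)WU'.\tag{A.1}$$
The properties of $Z^J$ read
$$U'\ge-4\delta,\qquad\text{and}\qquad U'\le-\delta\ \text{ wherever }b>0.\tag{A.2}$$

**Step 2: the effect of the damping.** Let $\Lambda$ be as in (3.1) and define $\rho:=p+\frac2K(\Lambda-P\Lambda)$. We claim that
$$|a-\bar a|+2\kappa\eta\le\rho.\tag{A.3}$$
If $|a|\le K\eta$, the left-hand side equals $2|a|/K$, and the claim follows from (3.1) and $K\ge26$. Otherwise $a>K\eta$, because $|a-p|\le2\eta$. The left-hand side is then at most
$$p+(4-K)\eta\le p-2\eta/K\le\rho.$$

**Step 3: the error.** Let $e:=|U'-h|$. By (A.1) and (A.2), it holds that $U'=\max\{q,g\}$ for some $g$ with values in $[-4\delta,0]$. Indeed, take $g=U'$ where $b>0$ and $g=-4\delta$ elsewhere. This implies
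$$e\le\max\{4\delta,\ |q-Wh|-p\}.\tag{A.4}$$
Where $p=0$, this follows by comparison with $h=\max\{Wh,0\}$. Where $p>0$, we have $h=0$ and $q\le|q-Wh|-p$, while $-4\delta\le U'\le\max\{q,0\}$.

Equations (A.1) and (A.3) give $|q-Wh|\le\rho+Pe$. Hence (A.4) yields
$$e\le\max\Big\{4\delta,\ Pe+\tfrac2K(\Lambda-P\Lambda)\Big\}.$$
On $\mathcal V_0$ we have $e\le\delta$. Induction over the layers proves that
$$e\le4\delta+\tfrac2K\Lambda\le6\delta\quad\text{on }\mathcal V.\tag{A.5}$$

**Step 4: the new residual.** By (A.1), it holds that $U'-WU'=b+r$ with $r:=(a-\bar a)+\kappa W(U-U')$. Since $\|U-U'\|_\infty\le\eta+6\delta\le2\eta$, inequality (A.3) gives $|r|\le\rho$.

Let $\Delta:=h-U'$. Then $W\Delta=\Delta+b+r-p$ and $|\Delta|\le6\delta$. By (A.2) and $h\ge0$, we also have $\Delta\,b\ge\delta b$. The Cauchy–Schwarz inequality therefore yields
$$P(\Delta^2)\ge(W\Delta)^2\ge\Delta^2+2\Delta(b+r-p)\ge\Delta^2+2\delta b-12\delta(\rho+p).$$
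Consequently,
$$|U'-WU'|\le b+\rho\le\frac{P(\Delta^2)-\Delta^2}{2\delta}+7\rho+6p\le13p+\Lambda'-P\Lambda',$$
where
$$\Lambda':=18\delta-\frac{\Delta^2}{2\delta}+\frac{14}K\Lambda.$$
In the last inequality we used $P\mathbf 1\le\mathbf 1$. By (A.5), the values of $\Lambda'$ lie in $[0,32\delta]=[0,\eta/4]$.

**Step 5: perturbations.** Let $\|\tilde U-U'\|_\infty\le\eta/(8M)$. Then $\|\tilde U-h\|_\infty\le\eta/2$, and the residuals of $\tilde U$ and $U'$ differ by at most $\eta/(4M)$. The layer index $\iota\colon\mathcal V\to\{0,\dots,M\}$ satisfies $\iota-P\iota\ge1$ on $\mathcal I$. Thus $\tilde U$ satisfies (3.1) with the function $\Lambda'+\frac\eta{4M}\iota$, whose values lie in $[0,\eta/2]$. $\square$

### A.5. The cost of a refinement step

We first emulate a single linear problem.

**Lemma A.1 (emulation along one path).** *Assume Settings 3.3 and 3.5. Let $\gamma\in(0,1)$, and let the fields $(y,\chi)$ form a coefficient pair. Suppose that for every $v\in\mathcal V$ there are random circuits $\hat y_v$ and $\hat\chi_v$ of size at most $n$ such that for every $x$*
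$$\mathbb E|\hat y_v(x)-y(v,x)|\le\gamma\quad\text{and}\quad\mathbb E|\hat\chi_v(x)-\chi(v,x)|\le\gamma.$$
*Then there is a field $\tilde H$ with $\|\tilde H-\mathcal S(y,\chi)\|_\infty\le6M\gamma$ and $\operatorname{cost}_1(\tilde H)\le CM(n+\gamma^{-1})$.*

*Proof.* Let $\operatorname{clip}(t):=\sigma(t+1)-\sigma(t-1)-1$ be the projection onto $[-1,1]$. Piecewise linear interpolation of the square and the identity $4st=(s+t)^2-(s-t)^2$ give a circuit $\operatorname{mult}$ of size at most $C/\gamma$ that multiplies numbers in $[-1,1]$ with error at most $\gamma$.

We define random circuits $\xi_v$ by induction over the layers. Let $\zeta_v$ be $\operatorname{sgn}(w_{vu})$ times a copy of $\xi_u$ with probability $|w_{vu}|$, and zero with the remaining probability. Put
$$\xi_v:=\operatorname{clip}\Big(\hat y_v+\operatorname{mult}\big(\operatorname{clip}(\hat\chi_v),\zeta_v\big)\Big).$$
Each outcome contains at most one circuit from the layer below. Its size is therefore at most $CM(n+\gamma^{-1})$.

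Let $\tilde H(v,x):=\mathbb E[\xi_v(x)]$. The cost bound follows from C.4. Since $y+\chi\zeta_v\in[-1,1]$, it holds that $\mathbb E|\xi_v-y-\chi\zeta_v|\le3\gamma$, where $y$ and $\chi$ are evaluated at $(v,x)$. As $\mathbb E[\zeta_v]=(W\tilde H)(v,\cdot)$, this gives
$$|\tilde H-y-\chi\,W\tilde H|\le3\gamma.$$
Induction over the $M+1$ layers bounds the error by $3(M+1)\gamma\le6M\gamma$. $\square$

*Proof of Proposition 3.6.* We use the notation of Proposition 3.4. Let $\gamma:=c_0M^{-2}$, where the absolute constant $c_0>0$ is so small that
$$6M\gamma\,(K\eta+J\delta)\le\min\Big\{\frac\delta3,\frac\eta{8M}\Big\}.\tag{A.6}$$
Let $n_*:=\operatorname{cost}_\eta(U)+\operatorname{cost}_\eta(F)$. By C.2 and C.3, the fields $a/\eta$ on $\mathcal I$ and $(F-U)/\eta$ on $\mathcal V_0$ have $\operatorname{cost}_1$ at most $Cn_*$.

At each neuron, the coefficients in step (i) are obtained from these fields by circuits whose sizes and Lipschitz constants are at most $C$. By C.1, the hypothesis of Lemma A.1 holds with $n\le C\gamma^{-2}n_*$. Let $\tilde H$ be the resulting field, and put $\tilde U^0:=U+K\eta\tilde H$. Then
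$$\|\tilde U^0-U^0\|_\infty\le6M\gamma K\eta\quad\text{and}\quad\operatorname{cost}_\eta(\tilde U^0)\le CM^5n_*.$$

Suppose that $j<J$ and that $U^j$ and $\tilde U^j$ have been constructed with
$$\|\tilde U^j-U^j\|_\infty\le6M\gamma(K\eta+j\delta).\tag{A.7}$$
On $\mathcal I$ choose
$$s^j:=\min\Big\{1,\ \sigma\Big(-1-\frac3\delta\big[\tilde U^j+(J+1-j)\delta\big]\Big)\Big\}.$$
By (A.6) and (A.7), the expression in square brackets is within $\delta/3$ of $Z^j$. Hence $s^j=0$ where $Z^j\ge0$ and $s^j=1$ where $Z^j\le-\delta$. This is a valid choice in step (ii), and it defines $U^{j+1}$.

The coefficients $s^j$ and $\sigma(1-\kappa-s^j)$ are obtained from $\tilde U^j/\eta$ and $a/\eta$ by circuits whose sizes and Lipschitz constants are at most $C$. Lemma A.1 therefore provides a field $\tilde H^j$ within $6M\gamma$ of the exact solution. The field $\tilde U^{j+1}:=\tilde U^j+\delta\tilde H^j$ satisfies (A.7) for $j+1$, and
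$$\operatorname{cost}_\eta(\tilde U^{j+1})\le CM^5\big(\operatorname{cost}_\eta(\tilde U^j)+n_*\big).$$

Let $\tilde U:=\tilde U^J$. It is $\eta/2$-admissible by (A.6), (A.7), and Proposition 3.4. Since $J$ is an absolute constant and $M\ge2$, the cost recursion and C.1 give $\operatorname{cost}_{\eta/2}(\tilde U)\le M^Cn_*$. $\square$
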